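# On the number of linear systems needed to regularize linear ill-posed equations in $L^p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Implicit regularization methods in Banach spaces are implemented by solving linear systems. We determine how many are needed when the operator maps $L^p$, $1<p<2$, into a Hilbert space. A method accesses the operator only through *linear steps*: exact solutions of Tikhonov type linear systems, with arbitrary positive semidefinite weights in both spaces. It must reach the discrepancy level $\tau\delta$ with an approximation of controlled norm. We prove that the worst-case, mesh-independent number of steps has the exact order $\delta^{-2p/(p+2)}$, for deterministic and randomized methods alike. The upper bound is attained by a reweighted Tikhonov method. The lower bound rests on a formula for the law of a random matrix conditioned on exact solutions of linear systems. In particular, no choice of Lagrange multipliers or inner solver within this model guarantees a geometric decay of the residual per linear system while keeping the iterates bounded.

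## 1. Introduction

The subject of this article is the cost of *iterated Tikhonov* type methods in Banach spaces. The *inverse problem* under consideration is

$$Ax=y,\qquad \|y^\delta-y\|\le\delta, \tag{1}$$

where $A$ is a bounded linear operator from $X=L^p(\Omega)$, $1<p<2$, into a Hilbert space $Y$. The data $y^\delta$ and the noise level $\delta>0$ are known.

Nonstationary iterated Tikhonov regularization is analysed in [1] for Hilbert spaces and in [2] for Banach spaces. Boiger, Leitão and Svaiter [3] select its Lagrange multipliers so that the residual decays geometrically. Machado, Margotti and Leitão [4] extend this strategy to Banach spaces and reach the discrepancy level in $O(|\ln\delta|)$ iterations. In $L^p$, however, each iteration is a nonlinear problem. The experiments in [4], which include $p=1.001$ and $p=1.5$, therefore record the number of linear systems solved. No bound for this number is given, and it is natural to ask whether it can be logarithmic too.

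For $\ell^q$-regression with $n$ unknowns and $q>2$, about $n^{(q-2)/(3q-2)}$ linear systems suffice [5]; see [6,7] for the endpoint cases. These bounds deteriorate under mesh refinement. Lower bounds are known for methods using only matrix-vector products, both deterministic [8] and randomized [9–11], and for zero-respecting methods with proximal oracles [12]. They do not cover a method that chooses the weights of its linear systems freely.

### 1.1. *Main results: presentation and interpretation*

Normalize (1) so that $\|A\|\le1$ and some solution has norm at most one. Given $\tau>1$, the task is to find $x$ with

$$\|x\|\le\tau,\qquad \|Ax-y^\delta\|\le\tau\delta. \tag{2}$$

Cost is measured in linear steps (Definition 2.1). These include evaluations of $A$ and $A^*$, as well as the Newton and ADMM systems of [4]. All computations not involving $A$ are free. Put

$$\mu:=\frac{2p}{p+2}.$$

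We prove the following.

1. A deterministic method achieves (2) with $O(\delta^{-\mu})$ linear steps (Theorem 4.2). An arbitrarily slowly growing extra factor gives a convergent regularization method (Corollary 4.3).
2. Every method that achieves (2) for all normalized problems needs order $\delta^{-\mu}$ linear steps, even if it is randomized and succeeds only with a fixed positive probability (Theorem 5.6).
3. Given a budget of $o(\delta^{-\mu})$ steps, there is a single random problem, with a compact operator, on which every method within that budget fails almost surely along a sequence of noise levels (Theorem 5.7).

For $p=2$, one Tikhonov step with multiplier $\delta^{-2}$ gives (2) with $\tau=\sqrt2$. The cost thus jumps from a constant to a power of $1/\delta$ as soon as $p<2$, and the exponent tends to $1$ as $p\uparrow2$.

The lower bounds are the main contribution. They concern mesh-independent guarantees: the hard problems are very large matrices, and nothing is claimed for a mesh of prescribed size.

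### 1.2. *Outline of the article*

Section 2 fixes the model and collects tools. Section 3 presents the reweighted method, which is analysed in Section 4. The lower bounds are proved in Section 5. Section 6 contains concluding remarks.

## 2. Background material

All spaces are real, $q=p/(p-1)$, and we assume:

**(A.1)** $X=L^p(\Omega)$ with $1<p<2$ and $\Omega\subset\mathbb R^d$ open and nonempty. The Hilbert space $Y$ is separable and infinite dimensional.

**(A.2)** $\|A\|\le1$.

**(A.3)** $Ax^\star=y$ for some $x^\star$ with $\|x^\star\|\le1$.

**Definition 2.1:** In a *linear step* one chooses $\hat x\in X$, $\hat v\in Y$ and bounded symmetric positive semidefinite operators $M:X^*\to X$, $W:Y\to Y$. One receives the solution of

$$x=\hat x-MA^*v,\qquad v=\hat v+WAx, \tag{3}$$

together with $Ax$ and $A^*v$. A *method* chooses its steps and its output as measurable functions of $\delta$, $y^\delta$, the previous answers and an independent random seed.

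System (3) is uniquely solvable, because $WAMA^*$ has nonnegative spectrum. The choice $M=W=0$ evaluates $A$ and $A^*$. A system $(H+\lambda A^*A)x=c$ with $H$ positive definite corresponds to $M=\lambda H^{-1}$ and $W=I$. Weights of finite rank give Galerkin and sketched systems.

Writing $z=(x,v)$, $\mathbf Az:=(A^*v,Ax)$ and $K=\operatorname{diag}(-M,W)$, system (3) becomes

$$z=\hat z+K\mathbf Az.$$

We denote its solution by $z(A)$, and use boldface in the same way for other operators. With $K_A:=(I-K\mathbf A)^{-1}K$ we have

$$z(A+E)=z(A)+K_A\mathbf E\,z(A+E). \tag{4}$$

A symmetric block operator $K$ is of *saddle type* if $K_{11}\le0\le K_{22}$. For an unknown matrix $A\in\mathbb R^{m\times n}$, a *query* is a pair $(K,\hat z)$ such that $K$ is of saddle type and $I-K\mathbf A$ is invertible for every $A$. Its answer is $(z,\mathbf Az)$.

**Lemma 2.2:** *(a) If $K$ is of saddle type, so is $K_A$.*

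*(b) Let $A_0:X\to Y$, $\Pi:X\to\mathbb R^n$ and $\iota:\mathbb R^m\to Y$ be known bounded operators. A linear step for $A_0+\iota A\Pi$ can be computed from one query to the matrix $A$.*

**Proof:** (a) The equation $z=K_As$ means $z=K\zeta$ with $\zeta=\mathbf Az+s$. Symmetry follows from that of $K$ and $\mathbf A$. Since $\langle A^*v,x\rangle=\langle Ax,v\rangle$,

$$\langle s_1,x\rangle-\langle s_2,v\rangle=\langle\zeta_1,K_{11}\zeta_1\rangle-\langle\zeta_2,K_{22}\zeta_2\rangle\le0 .$$

Now take $s_2=0$ or $s_1=0$.

(b) Put $P=\operatorname{diag}(\Pi,\iota^*)$. By (4), $z=z(A_0)+K_{A_0}P^*\mathbf APz$. Hence $Pz$ is the unique solution for the query $(PK_{A_0}P^*,Pz(A_0))$. The answer to this query determines the answer to the linear step. ∎

For a query, write

$$K_A=\begin{pmatrix}-S&-C\\-C^T&R\end{pmatrix},\qquad D(A):=\det(I-K\mathbf A).$$

Then $R,S\ge0$. Also $D>0$, since $D$ never vanishes and $D(0)=1$. Sylvester's determinant identity gives

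$$\frac{D(A+HF^T)}{D(A)}=\det\begin{pmatrix}I+H^TC^TF&-H^TRH\\F^TSF&I+F^TCH\end{pmatrix}. \tag{5}$$

For a rank-one perturbation $hf^T$, put $c=f^TCh$ and $(x_+,v_+)=z(A+hf^T)$. By (4),

$$\begin{aligned}(1+c)\langle h,v_+\rangle&=\langle h,v\rangle+(h^TRh)\langle f,x_+\rangle,\\(1+c)\langle f,x_+\rangle&=\langle f,x\rangle-(f^TSf)\langle h,v_+\rangle.\end{aligned} \tag{6}$$

Consequently

$$\begin{aligned}\Delta:=D(A+hf^T)/D(A)&=(1+c)^2+(h^TRh)(f^TSf),\\ \Delta\,\langle h,v_+\rangle&=(1+c)\langle h,v\rangle+(h^TRh)\langle f,x\rangle,\\ \Delta\,\langle f,x_+\rangle&=(1+c)\langle f,x\rangle-(f^TSf)\langle h,v\rangle.\end{aligned} \tag{7}$$

Euclidean and Frobenius norms are denoted by $|\cdot|$. For random variables indexed by $m$, we write $a\lesssim b$ if

$$\lim_{c\to\infty}\limsup_{m\to\infty}\mathbb P(|a|>cb)=0,$$

and $o(1)$ denotes convergence to zero in probability. We use three known facts.

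**(F1)** (Carbery and Wright [13]) Under a log-concave probability measure, a nonzero polynomial $\phi$ of degree at most $d$ satisfies $\mathbb P(|\phi|\le\epsilon\|\phi\|_{L^2})\le C_d\epsilon^{1/d}$ and $\|\phi\|_{L^2}\le C_d\|\phi\|_{L^1}$. The constant does not depend on the dimension.

**(F2)** ([14, Section 8.3]) For $n$ independent samples from a law on $\mathbb R^m$, the expected supremum over half-spaces of the difference between empirical and true probability is $O(\sqrt{m/n})$.

**(F3)** (Chevet's inequality and Gaussian concentration [15, Chapter 3]) A standard Gaussian $m\times n$ matrix $G$ satisfies $\|G\|_{2\to2}\lesssim\sqrt m+\sqrt n$. If $n^{1/q}=o(\sqrt m)$, then $\|G\|_{p\to2}\le(1+o(1))\sqrt m$.

A *tilted Gaussian* is a probability measure whose density with respect to a Gaussian is a polynomial of bounded degree $d$. By (F1) and the Cauchy–Schwarz inequality, an event of Gaussian probability $\epsilon$ has tilted probability at most $C_d\sqrt\epsilon$. The tilt may therefore be ignored when proving a relation $\lesssim$.

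## 3. The reweighted Tikhonov method

The method adapts the width reduction technique of [5,6]; related exponents arise from accelerated proximal methods [12]. Here the bound on $\|A\|$ takes over the role played there by the dimension.

We may assume $y^\delta\ne0$. Fix $\theta\in(0,1)$ and put $\alpha=\theta^{1/p}$, $\beta=(1-\theta)^{1/p}/\delta$. Let $\Omega'=\Omega\cup\{*\}$, where $*$ is an atom of mass one. For $v\in Y$, let $\zeta(v)$ be the function on $\Omega'$ equal to $A^*v/\alpha$ on $\Omega$ and to the vector $v/\beta$ at $*$. Its pointwise norm is $|\zeta(v)|$. Hölder's inequality and (A.3) give

$$\langle v,y^\delta\rangle=\langle A^*v/\alpha,\alpha x^\star\rangle+\langle v/\beta,\beta(y^\delta-y)\rangle\le\|\zeta(v)\|_q. \tag{8}$$

Let $r=q/(q-2)$. For a nonnegative weight $w\in L^r(\Omega')$ with $w(*)>0$, define

$$\|\zeta\|_w^2:=\int_{\Omega'}w|\zeta|^2,\qquad \Phi(w):=\min\{\|\zeta(v)\|_w^2:\langle v,y^\delta\rangle=1\}.$$

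Denote the minimizer by $v_w$, and set $x_w:=wA^*v_w/(\alpha^2\Phi(w))$ on $\Omega$.

**Lemma 3.1:** *One linear step yields $v_w$, $\Phi(w)$, $x_w$ and $Ax_w$. Moreover,*

$$\theta\|x_w\|^p+(1-\theta)\delta^{-p}\|Ax_w-y^\delta\|^p\le\big(\|w\|_r/\Phi(w)\big)^{p/2}. \tag{9}$$

**Proof:** The optimality condition is

$$\alpha^{-2}A(wA^*v_w)+\beta^{-2}w(*)v_w=\Phi(w)y^\delta .$$

Up to scaling, this is (3) with $W=I$ and with $M:L^q\to L^p$ the multiplication by $\beta^2w/(\alpha^2w(*))$. It also shows that

$$\big(\alpha x_w,\ \beta(y^\delta-Ax_w)\big)=w\,\zeta(v_w)/\Phi(w).$$

Hölder's inequality $\|w\zeta\|_p\le\|w\|_r^{1/2}\|\zeta\|_w$ now gives (9). ∎

Given $t>1$, choose $\gamma\in(0,1)$ with $(1+\gamma)^2/t+2\gamma<1$. Choose $C_\gamma$ such that

$$(a+b)^q\le a^q+q(1+\gamma)a^{q-1}b+C_\gamma b^q\qquad(a,b\ge0). \tag{10}$$

Put

$$\vartheta=\gamma^{q-2}(1+\beta/\alpha)^{-2},\qquad \rho=(q\gamma^q/C_\gamma)^{1/q}\,k^{1/p},$$

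where $k$ is the least integer with $k\ge(1+1/\delta)^\mu$ and $\rho^2\ge4/\gamma$.

---

[1] set $s:=\gamma\mathbf 1_{\{*\}}$ and $b:=0$;

[2] repeat

  [2.1] set $w:=s^{q-2}+b$ and compute $\zeta:=\zeta(v_w)$;

  [2.2] if $\|w\|_r\le t^2\Phi(w)$, return $x_w$;

  [2.3] if $\|\zeta\|_q\le\rho$, set $s:=s+|\zeta|/k$;

  [2.4] otherwise, set $b:=b+\vartheta\,(|\zeta|/\|\zeta\|_q)^{q-2}$.

---

Algorithm 1: The reweighted method.

## 4. Convergence analysis

**Proposition 4.1:** *Under (A.1)–(A.3), Algorithm 1 stops after at most $C_{p,\theta,t}(1+1/\delta)^\mu$ linear steps.*

**Proof:** The weights increase, so $\Phi(w)$ never decreases. Since $w(*)\ge\gamma^{q-2}$, Assumption (A.2) gives $\|\zeta(v)\|_w^2\ge\vartheta\|\zeta(v)\|_q^2$ for all $v$.

Consider an update [2.4] with increment $u$, so that $\|u\|_r=\vartheta$. For $d\perp y^\delta$, the optimality of $v_w$ gives

$$\begin{aligned}\|\zeta+\zeta(d)\|_{w+u}^2&=\Phi(w)+\|\zeta(d)\|_w^2+\|\zeta+\zeta(d)\|_u^2\\&\ge\Phi(w)+\|\zeta(d)\|_u^2+\|\zeta+\zeta(d)\|_u^2\ \ge\ \Phi(w)+\tfrac12\|\zeta\|_u^2 .\end{aligned}$$

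As $\|\zeta\|_u^2=\vartheta\|\zeta\|_q^2$, this update raises $\Phi$ by at least $\vartheta\rho^2/2$.

Suppose that the test [2.2] fails after $j$ such updates. Then

$$j\vartheta\rho^2/2\le\Phi(w)\le\|w\|_r\le\|s\|_q^{q-2}+j\vartheta,$$

and therefore

$$j\le\frac{4\|s\|_q^{q-2}}{\vartheta\rho^2},\qquad \|w\|_r\le(1+\gamma)\|s\|_q^{q-2}. \tag{11}$$

It follows that

$$\int s^{q-1}|\zeta|\le\|s\|_q^{q/2}\Phi(w)^{1/2}\le(1+\gamma)\|s\|_q^{q-1}/t .$$

By (10), the concavity of the $q$-th root and $\|s\|_q\ge\gamma$, an update [2.3] raises $\|s\|_q$ by at most

$$\frac{(1+\gamma)^2}{tk}+\frac{C_\gamma(\rho/k)^q}{q\gamma^{q-1}}=\frac1k\Big(\frac{(1+\gamma)^2}{t}+\gamma\Big).$$

Thus $\|s\|_q<1$ after any number of updates [2.3] up to $k$. After $k$ of them, however, we would have $s\ge|\zeta(\bar v)|$, where $\bar v$ is the average of the corresponding $v_w$. Then (8) would give $\|s\|_q\ge1$.

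Hence there are fewer than $k$ updates [2.3]. By (11), there are at most $1+C(1+1/\delta)^2k^{-2/p}$ updates [2.4]. Since $2-2\mu/p=\mu$, the claim follows. ∎

**Theorem 4.2 (Upper bound):** *Let $\tau>1$. Under (A.1)–(A.3), a deterministic method achieves (2) with at most $C_{p,\tau}(1+1/\delta)^\mu$ linear steps. It uses only multiplication operators $M$, and $W=I$.*

**Proof:** Let $t=\sqrt\tau$. By compactness there is a finite set $\Theta\subset(0,1)$ such that each $\theta\in[0,1]$ admits $\theta'\in\Theta$ with $\theta\le t^p\theta'$ and $1-\theta\le t^p(1-\theta')$. Run Algorithm 1 for every $\theta'\in\Theta$.

By (9), for each $\theta\in[0,1]$ some output satisfies

$$\theta\|x\|^p+(1-\theta)\delta^{-p}\|Ax-y^\delta\|^p\le\tau^p .$$

The minimax theorem provides convex coefficients for which the averages of $\|x\|^p$ and of $\delta^{-p}\|Ax-y^\delta\|^p$ are both at most $\tau^p$. Finding them requires no further step. The corresponding combination of the outputs satisfies (2). ∎

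**Corollary 4.3 (Regularization):** *Assume (A.1) and (A.2). Let $\tau>1$, and let $\varphi(\delta)\to\infty$ as $\delta\to0$. There is a deterministic method such that, for every $y\in R(A)$, its outputs satisfy $\|Ax^\delta-y^\delta\|\le\tau\delta$ and converge to the minimum-norm solution $x^\dagger$ as $\delta\to0$. It uses $O(\varphi(\delta)\delta^{-\mu})$ linear steps.*

**Proof:** Let $\epsilon=\epsilon(\delta)\le\tau-1$ tend to zero so slowly that $C_{p,1+\epsilon}/\epsilon=O(\varphi(\delta))$. For $a=\epsilon,2\epsilon,\dots$, run the method of Theorem 4.2 with tolerance $1+\epsilon$ on $(y^\delta/a,\delta/a)$, aborting it if it exceeds its step bound. Return the first rescaled output with $\|x\|\le(1+\epsilon)a$ and residual at most $(1+\epsilon)\delta$.

This happens for some $a\le\|x^\dagger\|+\epsilon$, which gives the cost bound. Moreover, $Ax^\delta\to y$ and $\limsup\|x^\delta\|\le\|x^\dagger\|$. Every weak cluster point therefore equals $x^\dagger$, and uniform convexity gives strong convergence. ∎

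## 5. Lower bounds

Fix an integer $L>p/(2-p)$. Both lower bounds follow from a statement about matrices.

**Proposition 5.1:** *Let $N\ge0$, $T=LN+1$ and $0<\epsilon<1$. There are $m,n$ and a random triple $(A,x^\star,y^\epsilon)$, with $A\in\mathbb R^{m\times n}$, such that*

$$\|A\|_{p\to2}\le1,\qquad\|x^\star\|_p\le1,\qquad|Ax^\star-y^\epsilon|\le\epsilon,$$

*and the following holds. For every randomized method that receives $y^\epsilon$ and asks $N$ queries, the output $x$ satisfies*

$$\mathbb P\big(\|x\|_p\le1/\epsilon\ \text{ and }\ |Ax-y^\epsilon|\le\tfrac16T^{-1/\mu}\big)\le\epsilon .$$

We hide a chain of $T$ linked columns in a Gaussian matrix, and show that a query uncovers at most $L$ links. Chains are classical in lower bounds [8], and hiding a low-rank matrix in Gaussian noise is an idea used in [16]. The difficulty here is that an exact solve depends nonlinearly on the whole matrix, so conditioning on it destroys Gaussianity.

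### 5.1. *The random problem*

Put $\kappa=4T/\epsilon$ and $n=\lceil m^{L/(L-1)}\rceil$. All limits refer to $m\to\infty$ with $p,N,\epsilon$ fixed. The choice of $L$ gives

$$m/n\to0,\qquad (m/n)^{(L-1)/2}\sqrt m\le1,\qquad n^{1/q}=o(\sqrt m). \tag{12}$$

Take the following independent random variables:

- a standard Gaussian $m\times n$ matrix $G$;
- standard Gaussian vectors $h_0,\dots,h_{T-1}\in\mathbb R^m$;
- uniformly chosen coordinate vectors $e_1,\dots,e_T$ of $\mathbb R^n$;
- amplitudes $\sigma_j,\sigma_j'$, $1\le j\le T$, uniform on $[\kappa,\kappa+1]$.

Let $\omega$ denote all of them except $G$. Set $h_T=0$, $e_0=0$ and

$$b_j=\sigma_jh_{j-1}-\sigma_j'h_j,\qquad E_k=\sum_{j=1}^kb_je_j^T .$$

Under the law $\mathbb P_k$, the unknown matrix is $A=G+E_k$ and the method receives $h_0$. The hard problem will be a rescaling of $\mathbb P_T$. By conditioning on the seed, it suffices to treat an arbitrary sequence of deterministic methods, one for each $m$.

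We maintain subspaces $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$, initially trivial. Their orthogonal projections are $P_U,P_V$, with complements $Q_U,Q_V$. The *transcript*, meaning all information received so far, determines $U$, $V$, $AP_U$ and $P_VA$. The matrices producing the same transcript form the affine space

$$\mathcal F=A+\{Z:Z=Q_VZQ_U\}.$$

For a query, put $x'=Q_Ux$ and $v'=Q_Vv$. From now on $R,S,C$ denote the compressions $Q_VRQ_V$, $Q_USQ_U$, $Q_UCQ_V$. Formulas (5)–(7) remain valid for perturbations within $\mathcal F$.

We may assume that, when a query is asked, neither $x'$ nor $v'$ vanishes identically on $\mathcal F$. Indeed, their derivatives in the direction $hf^T$ are

$$-Sf\langle h,v\rangle-Ch\langle f,x\rangle\qquad\text{and}\qquad -C^Tf\langle h,v\rangle+Rh\langle f,x\rangle .$$

If $x'\equiv0$, then at each point either $v'=0$ or $S=0$. In the latter case $C=0$, because $\Delta>0$ in (7) for all $h,f$. So $v'$ is constant on $\mathcal F$. The case $v'\equiv0$ is symmetric. In both cases $(x',v')$ is known beforehand, and by (4) the answer can be computed from $Ax'$ and $A^Tv'$. We then substitute a query with $K=0$ and two nonzero components that provides these vectors. Being rational functions of $A$, both $x'$ and $v'$ are now nonzero almost everywhere on $\mathcal F$.

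Each query is processed in a *round* with two parts:

1. The query is answered, $x$ is added to $U$, and $v$ is added to $V$.
2. If $Q_VAx\ne0$, let $u$ be its normalization. We reveal $A^Tu$ for free and add $u$ to $V$.

At the end of every round, $AU\subset V$, $\dim U\le N$ and $\dim V\le2N$.

### 5.2. *Conditioning on exact solutions*

The next lemma is a formula of Kac–Rice type. Let $\mathcal D$ be the product of the determinants $D$ of the queries answered so far.

**Lemma 5.2:** *Fix $h_0$, and let $A$ have a Lebesgue density $\psi$. After either part of a round, the conditional law of $A$ given the transcript has a density on $\mathcal F$ proportional to $\psi\mathcal D$.*

**Proof:** Part 2 is a linear observation, which merely restricts the density. For part 1, write $A=A_0+B$, where $B=Q_VAQ_U$ and $A_0$ is known. Let $K'$ be the compression of $K_{A_0}$ to $U^\perp\times V^\perp$.

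By (4), the answer is equivalent to the vector $\zeta=\mathbf Bz\in U^\perp\times V^\perp$, and

$$z':=(x',v')=z'(A_0)+K'\zeta,\qquad \zeta=\mathbf Bz'.$$

The level sets of $B\mapsto\zeta$ are thus the new affine spaces $\mathcal F$. Differentiation gives

$$J\,d\zeta=(d\mathbf B)z',\qquad J=I-\mathbf BK',\qquad\det J=D(A)/D(A_0).$$

The linear map $dB\mapsto(d\mathbf B)z'$ depends only on $\zeta$. Since $x',v'\ne0$, its range is the hyperplane $\nu^\perp$, where $\nu=(x',-v')$. The vector

$$J^T\nu=\nu+K'(\zeta_1,-\zeta_2)$$

is nonzero and also depends only on $\zeta$. It is the gradient of the function $\zeta\mapsto\langle x',\zeta_1\rangle-\langle v',\zeta_2\rangle$, which vanishes at every answer. Hence $B\mapsto\zeta$ is a submersion into a smooth hypersurface.

The matrix $J$ maps $(J^T\nu)^\perp$ onto $\nu^\perp$, multiplying volumes by $|\det J|\,|\nu|/|J^T\nu|$. The normal Jacobian of $B\mapsto\zeta$ is therefore a function of $\zeta$ divided by $D(A)$. By the coarea formula, conditioning on $\zeta$ multiplies the density along the level set by $D(A)$, up to normalization. ∎

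By (7), $\mathcal D$ has degree at most $2N$ in any single row or column of $A$, in any orthonormal bases. Thus each unknown row or column is a tilted Gaussian, conditionally on $\omega$, the transcript and the rest of the matrix.

**Lemma 5.3:** *Under any $\mathbb P_k$, at the end of a round, consider a past query or the next one. Let $u\in V^\perp$ be a unit vector depending only on the transcript, $\omega$ and independent randomness. Then*

$$|Cu|^2+(u^TRu)\operatorname{tr}S\lesssim1. \tag{13}$$

*Moreover,*

$$(\operatorname{tr}R)\,|x'|\lesssim\sqrt m\,|v'|,\qquad(\operatorname{tr}S)\,|v'|\lesssim\sqrt n\,|x'|. \tag{14}$$

**Proof:** Condition on everything except the row $g=Q_UA^Tu$. We may treat $g$ as a Gaussian in $U^\perp$ with identity covariance and some mean.

By (7), $D$ is a positive quadratic polynomial in $g$. The trace of its quadratic part equals $D$ times the left side of (13), and is at most $\mathbb ED$. Since $\mathbb ED\lesssim D$ by (F1), we obtain (13).

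Again by (7), $D\langle u,v\rangle$ is affine in $g$, with gradient

$$D\big(\langle u,v\rangle Cu+(u^TRu)x'\big).$$

The $L^2$-norm of an affine function dominates the length of its gradient. Hence (F1) and (13) give $(u^TRu)|x'|\lesssim|\langle u,v\rangle|$.

Now take $u=h/|h|$, where $h$ is an independent standard Gaussian in $V^\perp$. We have $\operatorname{tr}R\lesssim h^TRh$, $|\langle h,v\rangle|\lesssim|v'|$ and $|h|\lesssim\sqrt m$. This proves the first estimate in (14). The second follows by exchanging rows and columns and using the last line of (7). ∎

### 5.3. *A query uncovers boundedly many links*

We say that $\mathrm H(t,k)$ holds if, under $\mathbb P_k$ and after $t$ rounds,

$$|P_Vh_k|\lesssim1,\qquad|P_Ue_k|\lesssim n^{-1/2}.$$

For $k<l\le T$, call the variables $h_j,e_j,\sigma_j,\sigma_j'$ with $k<j\le l$ *new*. Under $\mathbb P_k$ they are independent of $A$ and of the transcript. Put

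$$E=E_l-E_k,\qquad\tilde A=A+Q_VEQ_U .$$

The matrices $\tilde A$ and $A$ produce the same transcript during these $t$ rounds. The next lemma is a contiguity statement in the sense of Le Cam.

**Lemma 5.4:** *Assume $\mathrm H(t,k)$.*

*(a) Under $\mathbb P_k$, each past query and the next one satisfy $D(\tilde A)/D(A)=1+o(1)$. This holds uniformly when the new amplitudes are replaced by arbitrary numbers in $[0,\kappa+1]$.*

*(b) Every relation $\lesssim$ or $o(1)$ valid for $(\tilde A,\omega)$ under $\mathbb P_k$ is valid for $(A,\omega)$ under $\mathbb P_l$.*

**Proof:** (a) Apply (13) to the normalization of $Q_Vh_i$, when this vector is nonzero, and average over a new $e_j$. This gives

$$(e_j^TCh_i)^2+(h_i^TRh_i)(e_j^TSe_j)\lesssim m/n .$$

Write $\tilde A-A=HF^T$, where $H$ has the columns $Q_Vh_i$. Then $F^TCH=o(1)$ and $\|H^TRH\|\,\|F^TSF\|=o(1)$, uniformly in the amplitudes. The two off-diagonal blocks in (5) may be multiplied by reciprocal scalars without changing the determinant. This proves (a).

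(b) Put $E^\perp=E-Q_VEQ_U$. Under $\mathbb P_k$, condition on $\omega$ and the transcript, and insert the Gaussian likelihood ratio of $\mathbb P_l$ to $\mathbb P_k$. By Lemma 5.2, a translation by $Q_VEQ_U$ within $\mathcal F$ then shows that, for measurable $\phi\ge0$,

$$\mathbb E_l\,\phi(A,\omega)=\mathbb E_k\big[\phi(\tilde A,\omega)\Lambda\big],\qquad\Lambda=\exp\!\Big(\langle G,E^\perp\rangle-\tfrac12|E^\perp|^2\Big)\frac{\mathcal D(\tilde A)}{\mathcal D(A)}. \tag{15}$$

In particular, $\mathbb E_k\Lambda=1$.

We have the orthogonal decomposition $E^\perp=P_VE+Q_VEP_U$, and we claim that the second summand is negligible. A new $e_j$ satisfies $|P_Ue_j|\lesssim n^{-1/2}$, so $|Q_VEP_U|^2\lesssim m/n$. Since $AU\subset V$,

$$\langle G,Q_VEP_U\rangle=-\langle Q_VE_kP_U,EP_U\rangle .$$

The right side is a finite sum of bounded multiples of

$$\langle h_a,Q_Vh_b\rangle\,\langle P_Ue_i,P_Ue_j\rangle,\qquad i\le k<j,\quad a\in\{i-1,i\},\quad b\in\{j-1,j\}.$$

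If $a\ne b$, the first factor is $\lesssim\sqrt m$, because $|P_Vh_b|\lesssim1$, and the second is $\lesssim n^{-1/2}$. If $a=b$, then $i=k$, and the product is $\lesssim m/n$ by $\mathrm H(t,k)$. This proves the claim.

The new $e_j$ are distinct with probability tending to one. Together with (a), this gives

$$\Lambda=(1+o(1))\prod_{k<j\le l}\chi(Ge_j,P_Vb_j),\qquad\chi(g,b)=e^{\langle g,b\rangle-|b|^2/2}.$$

Truncate each factor at a level $c\ge1$ and average over the new $e_j$. The result is a product of empirical means of $\min\{c,\chi(\cdot,P_Vb_j)\}$ over the $n$ columns of $G$.

The superlevel sets of $\chi(\cdot,b)$ are half-spaces or trivial. By (F2), the empirical means therefore differ from the Gaussian means by $o(1)$, uniformly in $b$. As $c\to\infty$, the Gaussian means tend to one uniformly for bounded $|b|$, and we have $|P_Vb_j|\lesssim1$. Hence

$$\lim_{c\to\infty}\liminf_{m\to\infty}\mathbb E_k\min\{c,\Lambda\}=1 .$$

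Since $\mathbb E_k\Lambda=1$, we get $\limsup_m\mathbb E_k(\Lambda-c)_+\to0$ as $c\to\infty$. Finally, (15) gives, for every measurable set $\mathcal E$,

$$\mathbb P_l\big((A,\omega)\in\mathcal E\big)\le c\,\mathbb P_k\big((\tilde A,\omega)\in\mathcal E\big)+\mathbb E_k(\Lambda-c)_+ .$$

This proves (b). ∎

**Lemma 5.5:** *If $\mathrm H(t,k)$ holds and $l=k+L<T$, then $\mathrm H(t+1,l)$ holds.*

**Proof:** In Steps 1–3, $U$ and $V$ are the spaces after $t$ rounds, and all quantities refer to the next query.

*Step 1: removing links.* Work under $\mathbb P_k$, and regard $\tilde A$ as a function of the $2L$ new amplitudes. Each amplitude enters $I-K\tilde{\mathbf A}$ through a matrix of rank at most two. By Cramer's rule,

$$|Dx'|^2,\quad|Dv'|^2,\quad D\operatorname{tr}R,\quad D\operatorname{tr}S$$

are polynomials of bounded degree in the amplitudes.

By equivalence of norms, the supremum of such a polynomial on $[0,\kappa+1]^{2L}$ is bounded by a constant times its $L^2$-norm on $[\kappa,\kappa+1]^{2L}$. By (F1), this is $\lesssim$ its value at the actual amplitudes. Lemma 5.4(a) now gives

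$$|x'^\circ|\lesssim|x'|,\quad|v'^\circ|\lesssim|v'|,\quad\operatorname{tr}R^\circ\lesssim\operatorname{tr}R,\quad\operatorname{tr}S^\circ\lesssim\operatorname{tr}S. \tag{16}$$

Here unmarked quantities are evaluated at $\tilde A$, and $\circ$ indicates that some new amplitudes have been set to zero.

*Step 2: neighbouring links.* Put $a_j=|\langle h_j,v'\rangle|$ for $k\le j\le l$ and $d_j=|\langle e_j,x'\rangle|$ for $k<j\le l$. Let $d_{l+1}=0$, and fix $k<j\le l$.

First remove the terms containing $h_j$. Then $\tilde A=A^\circ+hf^T$, where $A^\circ$ is independent of $h_j$ and

$$h=Q_Vh_j,\qquad f=Q_U(\sigma_{j+1}e_{j+1}-\sigma_j'e_j).$$

For $j=l$, the term with $e_{j+1}$ is omitted. By Lemma 5.4(a), the quadratic polynomial $s\mapsto D(A^\circ+shf^T)/D(A^\circ)$ tends to one uniformly on $[0,1]$. Its linear coefficient $2f^TC^\circ h$ is therefore $o(1)$. Independence gives $|\langle h,v^\circ\rangle|\lesssim|v'^\circ|$ and $h^TR^\circ h\lesssim\operatorname{tr}R^\circ$. By (6) and (16),

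$$a_j\lesssim|v'|+(\operatorname{tr}R)(d_j+d_{j+1}). \tag{17}$$

Next remove instead the terms containing $e_j$, so that $h=Q_Vb_j$ and $f=Q_Ue_j$. Again $f^TC^\circ h=o(1)$. Independence of $e_j$ gives $|\langle f,x^\circ\rangle|\lesssim|x'^\circ|/\sqrt n$ and $f^TS^\circ f\lesssim\operatorname{tr}S^\circ/n$. Hence

$$d_j\lesssim\frac{|x'|}{\sqrt n}+\frac{\operatorname{tr}S}{n}(a_{j-1}+a_j). \tag{18}$$

*Step 3: decay along the chain.* By Lemma 5.4(b), estimates (17) and (18) hold for $A$ under $\mathbb P_l$. So do the estimates $|P_Vh_l|\lesssim1$ and $|P_Ue_l|\lesssim n^{-1/2}$, which under $\mathbb P_k$ follow from independence. We work under $\mathbb P_l$ from now on.

Put $\alpha_j=a_j/|v'|$ and $\beta_j=\sqrt n\,d_j/|x'|$. By (14),

$$\alpha_j\lesssim1+\sqrt{m/n}\,(\beta_j+\beta_{j+1}),\qquad\beta_j\lesssim1+\alpha_{j-1}+\alpha_j .$$

The maxima $\alpha_j^*=\max_{j\le i\le l}\alpha_i$ thus satisfy

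$$\alpha_j^*\lesssim1+\sqrt{m/n}\,\alpha_{j-1}^*,\qquad\alpha_k^*\lesssim\sqrt m .$$

After $L-1$ iterations, (12) yields $\alpha_{l-1}^*\lesssim1$. Hence $\alpha_l\lesssim1$ and $\beta_l\lesssim1$. Both estimates of $\mathrm H(t+1,l)$ therefore hold after part 1 of the round.

*Step 4: part 2 of the round.* Let $U,V$ now be the spaces after part 1, and let $u$ be the vector added in part 2. It remains to show that $\eta=\langle u,h_l\rangle\lesssim1$.

Write $E_l=E^\circ-\sigma_l'h_le_l^T$, and condition on the transcript and on all of $\omega$ except $h_l$. Apply Lemma 5.2 with $h_l$ integrated out. The law of $h_l$ given $A$ is unaffected by the transcript, so the joint density of $(A,h_l)$ on $\mathcal F\times\mathbb R^m$ is proportional to

$$\exp\!\big(-\tfrac12|h_l|^2-\tfrac12|A-E^\circ+\sigma_l'h_le_l^T|^2\big)\,\mathcal D(A).$$

Condition further on all coordinates except $\eta$ and $g=Q_UA^Tu$. The pair $(\eta,g)$ is then a tilted Gaussian. Ignoring the tilt and integrating out $g$ leaves a density proportional to

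$$\exp\!\big(-\tfrac12\eta^2-\tfrac12|P_U(A-E^\circ)^Tu+\sigma_l'\eta P_Ue_l|^2\big).$$

Its variance is at most one. Its mean is bounded in modulus by $\sigma_l'\|A-E^\circ\|_{2\to2}|P_Ue_l|$, which is $\lesssim1$ by (F3) and Step 3. Thus $\eta\lesssim1$. ∎

### 5.4. *Proof of the lower bounds*

**Proof of Proposition 5.1:** The statement $\mathrm H(0,0)$ is trivial, so Lemma 5.5 gives $\mathrm H(N,T-1)$. Under $\mathbb P_{T-1}$, the output $x$ is independent of $e_T$. By Lemma 5.4(b), it follows that under $\mathbb P_T$

$$|\langle e_T,x\rangle|\lesssim n^{-1/p}\|x\|_p. \tag{19}$$

We work under $\mathbb P_T$. The $e_j$ are distinct with probability tending to one, and the vectors $h_j/\sqrt m$, $j<T$, are asymptotically orthonormal.

Put $h=h_0+\dots+h_{T-1}$. Then $\|G^Th\|_q\lesssim n^{1/q}\sqrt m=o(m)$. Moreover, $|\langle h,b_j\rangle|\le(1+o(1))m$ for $j<T$, and $\langle h,b_T\rangle\lesssim m$. On the event $\|x\|_p\le T^{1/p}/\epsilon$, Hölder's inequality and (19) therefore give

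$$m^{-1}\langle h,\kappa h_0-Ax\rangle\ge\kappa-T/\epsilon-o(1)=\tfrac34\kappa-o(1).$$

Since $|h|=(1+o(1))\sqrt{Tm}$, with probability tending to one

$$\|x\|_p\le T^{1/p}/\epsilon\quad\Longrightarrow\quad|Ax-\kappa h_0|>\tfrac12\kappa\sqrt{m/T}. \tag{20}$$

By (F3) and $\kappa>4$, we also have, with probability tending to one,

$$\|A\|_{p\to2}\le\big(1+2(\kappa+1)+o(1)\big)\sqrt m\le3\kappa\sqrt m,\qquad\Big|A\sum_je_j-\kappa h_0\Big|\le3\sqrt{Tm}.$$

Condition on these two bounds and on the $e_j$ being distinct. The triple

$$\frac{A}{3\kappa\sqrt m},\qquad x^\star=T^{-1/p}\sum_je_j,\qquad y^\epsilon=\frac{T^{-1/p}h_0}{3\sqrt m}$$

then has the required norms, and its data error is at most $1/\kappa\le\epsilon$.

Apply (20) to $T^{1/p}$ times the output for this triple. It shows that the success probability tends to zero. The sequence of methods was arbitrary, so the convergence is uniform over all methods. It remains to take $m$ large. ∎

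**Theorem 5.6 (Lower bound):** *Let $\delta,\rho,\varrho,\pi_0>0$. Suppose that a randomized method uses at most $N$ linear steps and, for every problem (1) satisfying (A.1)–(A.3), returns with probability at least $\pi_0$ an element $x$ with $\|x\|\le\rho$ and $\|Ax-y^\delta\|\le\varrho$. Then*

$$\varrho>\tfrac16(LN+1)^{-1/2-1/p}.$$

*In particular, achieving (2) requires $LN+1>(6\tau\delta)^{-\mu}$.*

**Proof:** Apply Proposition 5.1 with $\epsilon<\min\{1,\delta,1/\rho,\pi_0\}$. Choose disjoint sets $\Omega_1,\dots,\Omega_n\subset\Omega$ of finite positive measure, and define

$$(\Pi x)_i=|\Omega_i|^{-1/q}\int_{\Omega_i}x .$$

The map $\Pi:X\to\ell_n^p$ has norm one, and $u\mapsto\sum_iu_i|\Omega_i|^{-1/p}\mathbf 1_{\Omega_i}$ is an isometric right inverse. Let $\iota:\mathbb R^m\to Y$ be an isometry.

The operator $\iota A\Pi$, with data $\iota y^\epsilon$, satisfies (A.2) and (A.3). By Lemma 2.2(b), the method can be simulated with $N$ queries. Proposition 5.1, applied to $\Pi x$, gives the claim, since $1/\mu=1/2+1/p$. ∎

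**Theorem 5.7 (A single problem):** *Assume (A.1), and let $N(\delta)=o(\delta^{-\mu})$ be integer valued. There are noise levels $\delta_\nu\to0$, a random pair $(A,x^\star)$ satisfying (A.2) and (A.3) with $A$ compact, and random data with $\|y^{\delta_\nu}-Ax^\star\|\le\delta_\nu$, such that the following holds. Let any randomized method be run separately on each $y^{\delta_\nu}$, with at most $N(\delta_\nu)$ linear steps and output $x_\nu$. Then almost surely, for all large $\nu$,*

$$\|x_\nu\|>\nu\qquad\text{or}\qquad\|Ax_\nu-y^{\delta_\nu}\|>\nu\delta_\nu .$$

**Proof:** Choose $\delta_\nu$ so small that

$$\nu\delta_\nu\le4^{-\nu}\tfrac16\big(LN(\delta_\nu)+1\big)^{-1/\mu}.$$

Take independent triples $(A_\nu,x_\nu^\star,y_\nu)$ from Proposition 5.1, with $N=N(\delta_\nu)$ and $\epsilon_\nu=\min\{\delta_\nu,2^{-\nu}/\nu\}$. Choose $\Pi_\nu,\iota_\nu$ as in the previous proof, using disjoint subsets of $\Omega$ and orthogonal subspaces of $Y$. Identify $x^\star_\nu$ with its lift to $X$, and put

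$$A=\sum_{\nu\ge1}2^{-\nu}\iota_\nu A_\nu\Pi_\nu,\qquad x^\star=\sum_{\nu\ge1}2^{-\nu}x_\nu^\star .$$

The operator $A$ is compact. Let $y^{\delta_\nu}$ be $Ax^\star$ with its $\nu$-th block replaced by $4^{-\nu}y_\nu$.

Conditionally on the other triples, Lemma 2.2(b) reduces the $\nu$-th run to $N(\delta_\nu)$ queries to $A_\nu$. Its residual is at least $4^{-\nu}|A_\nu(2^\nu\Pi_\nu x_\nu)-y_\nu|$. Both asserted inequalities therefore fail together with probability at most $\epsilon_\nu$. The Borel–Cantelli lemma completes the proof. ∎

**Remark 5.8:** Consider the method of [4] with $x_0=0$ and penalty $\|x\|^p/p$. By [4, Propositions 4.1 and 4.3], its iterates before the stopping index are uniformly bounded, and their residuals are at most $\delta+\eta^k$ for some fixed $\eta<1$. Suppose that an implementation by linear steps retains these two properties up to constants. By Theorem 5.6, for $\delta\le\eta^k$ its first $k$ iterations cost at least order $\eta^{-\mu k}$ linear systems in the worst case, however the multipliers are found.

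## 6. Conclusions

For operators from $L^p$, $1<p<2$, into a Hilbert space, reaching the discrepancy level with a bounded approximation costs order $\delta^{-2p/(p+2)}$ linear steps in the worst case. Multiplication weights chosen a posteriori attain this order. It cannot be improved by randomization, by non-diagonal semidefinite weights, or by reweighting the data. The logarithmic iteration count of range-relaxed methods thus has no mesh-independent counterpart in terms of linear systems.

The case $p>2$, meshes of prescribed size and the effect of source conditions are not treated here.
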